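# A short proof of the consistency of local likelihood estimates in Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that, given $X=x$, a count $Y$ has a Poisson distribution with unknown mean $m(x)$. Kohler and Krzyżak estimated this distribution by local polynomial maximum likelihood. They used empirical process theory to prove that the integrated $L_1$ error tends to zero almost surely for every distribution of $X$ on the unit cube. We give a short, self-contained proof of their theorem, under weaker assumptions. Comparing the fitted function with a single constant reduces the problem to a weighted average of the responses, and Chernoff's bound at a fixed point shows that this average converges. The proof also gives strong consistency at almost every point, and the results on confidence intervals follow at once.

*Key words and phrases:* Poisson regression, local likelihood, Nadaraya-Watson estimate, strong consistency, confidence interval.

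## 1 Introduction

Consider a covariate $X$ with values in $\mathbb{R}^d$ and a count $Y$ with values in $\mathbb{N}_0$, related by

$$\mathbf{P}\{Y=y|X=x\}=\frac{m(x)^y}{y!}\,e^{-m(x)}\qquad(y\in\mathbb{N}_0,\ x\in\mathbb{R}^d).\tag{1}$$

The function $m$ is unknown and has no prescribed parametric form. We observe the first $n$ terms $\mathcal{D}_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ of a sequence of independent copies of $(X,Y)$. Any estimate $m_n$ of $m$ yields the fitted distribution

$$\hat{\mathbf{P}}_n\{Y=y|X=x\}=\frac{m_n(x)^y}{y!}\,e^{-m_n(x)},\tag{2}$$

whose quantiles provide confidence intervals for $Y$.

A natural choice of $m_n$ is the local likelihood estimate; see Tibshirani and Hastie (1987), Fan, Heckman and Wand (1995) and Fan, Farmen and Gijbels (1998). For a version with bounded polynomial coefficients, Kohler and Krzyżak (2005, Theorem 1) proved that the integrated $L_1$ distance between (1) and (2) tends to zero almost surely, whatever the distribution of $X$ on $[0,1]^d$.

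Their proof is the only one known to us. It passes from the $L_1$ distance to the Hellinger distance, and then to a localized Kullback-Leibler type quantity. That quantity is controlled by a law of large numbers which is uniform over all locations and all candidate functions. This requires truncation of the responses and bounds on the covering numbers of several function classes.

We show that no uniform law is needed. The bound on the coefficients makes every candidate function almost constant on the kernel window. The maximizer must do at least as well as the best constant, which is the kernel estimate of Nadaraya (1964) and Watson (1964). This one inequality forces the ratio of the two estimates to tend to one. The reduction is deterministic, and it is the contribution of this paper.

The other ingredients are classical, and we prove them in the form needed.

- Distribution-free pointwise consistency of kernel estimates goes back to Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984), whose almost sure results concern bounded responses. Lemma 1 below is a known tool of that theory (cf. Devroye (1981)).
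- Our exponential bound uses the method of Chernoff (1952). For local *constant* likelihood in exponential families, related bounds and the expression of the likelihood ratio as a Kullback-Leibler divergence appear in Polzehl and Spokoiny (2006); see also Belomestny and Spokoiny (2007, Lemma 2.1 and Theorem 2.2).
- The passage from pointwise to $L_1$ convergence is the argument of Scheffé (1947) and Glick (1974).

Kohler and Krzyżak (2005, Remark 2) point out that pointwise consistency suffices for estimates truncated at a known bound on $m$, but they do not take this route for the likelihood estimate. They also use the smoothness of the candidate functions, in their Lemma 1, where it serves to bound a localization error.

Section 2 recalls the estimate and Section 3 states the theorem and its corollaries. The proof is sketched in Section 4 and given in full in Section 5.

## 2 Definition of the estimate

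The estimate is that of Kohler and Krzyżak (2005). Fix a degree $M\in\mathbb{N}_0$, a kernel $K:\mathbb{R}^d\to[0,\infty)$, bandwidths $h_n>0$ and numbers $\beta_n>1$. Denote by $\mathcal{F}_{M,\beta_n}$ the set of polynomials

$$f(z)=\sum_{j_1,\dots,j_d=0}^{M}a_{j_1,\dots,j_d}\,(z^{(1)})^{j_1}\cdots(z^{(d)})^{j_d}\qquad\text{with}\quad|a_{j_1,\dots,j_d}|\le\frac{\log\beta_n}{(M+1)^d},$$

and put $\mathcal{G}_{M,\beta_n}=\{e^f:f\in\mathcal{F}_{M,\beta_n}\}$. Throughout we abbreviate

$$K_i=K\left(\frac{x-X_i}{h_n}\right),$$

suppressing the dependence on $n$ and $x$. Apart from a term that does not involve $g$, the localized Poisson log-likelihood of $g$ at $x$ equals

$$L(g|x)=\sum_{i=1}^nK_i\,\bigl(Y_i\log g(X_i)-g(X_i)\bigr).$$

The estimate is

$$m_n(x)=\hat g_x(x),\qquad\text{where }\hat g_x\text{ maximizes }L(\cdot|x)\text{ over }\mathcal{G}_{M,\beta_n}.$$

A maximizer exists because $L$ is continuous in the coefficients, which range over a compact set. Ties may be broken in any measurable way.

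## 3 Main results

**Theorem 1** *Assume that $X\in[0,1]^d$ a.s. and that (1) holds with a continuous function $m:\mathbb{R}^d\to(0,\infty)$. Let $K$ be measurable with*

$$b\cdot1_{\{\|u\|\le r\}}\le K(u)\le B\cdot1_{\{\|u\|\le R\}}\qquad(u\in\mathbb{R}^d)\tag{3}$$

*for some $b,B,r,R>0$. Suppose that, as $n\to\infty$,*

$$\beta_n\to\infty,\qquad h_n\log\beta_n\to0\tag{4}$$

*and*

$$\frac{nh_n^d}{\log n}\to\infty.\tag{5}$$

*Then, with probability one,*

$$m_n(x)\to m(x)\quad\text{for }\mathbf{P}_X\text{-almost all }x\tag{6}$$

*and*

$$\int\sum_{y=0}^\infty\left|\hat{\mathbf{P}}_n\{Y=y|X=x\}-\mathbf{P}\{Y=y|X=x\}\right|\mathbf{P}_X(dx)\to0.\tag{7}$$

The two corollaries of Kohler and Krzyżak on confidence intervals carry over to these assumptions. Fix $\alpha\in(0,1)$ and write $F_\lambda$ for the Poisson distribution function with mean $\lambda$. Let $u(x)$ be the least $k\in\mathbb{N}_0$ with $F_{m(x)}(k)\ge1-\alpha$. Define $u_n(x)$ in the same way from $m_n(x)$, and put $I_n(x)=[0,u_n(x)]$.

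**Corollary 1** *In the setting of Theorem 1,*

$$\liminf_{n\to\infty}\mathbf{P}\{Y\in I_n(X)|\mathcal{D}_n\}\ge1-\alpha\quad a.s.$$

**Proof.** For each $x$, the distribution (2) gives $I_n(x)$ mass at least $1-\alpha$. Hence the probability in question is at least $1-\alpha$ minus the integral in (7). □

**Corollary 2** *In the setting of Theorem 1,*

$$\mathbf{P}\{|u_n(X)-u(X)|>1\}\to0\quad(n\to\infty).$$

**Proof.** We have $F_{m(x)}(u(x)-1)<1-\alpha<F_{m(x)}(u(x)+1)$. If $m_n(x)\to m(x)$, both inequalities eventually hold with $F_{m_n(x)}$ in place of $F_{m(x)}$, and then $u_n(x)\in\{u(x),u(x)+1\}$. Now use (6) and dominated convergence. □

**Remark 1.** Theorem 1 contains the full theorem of Kohler and Krzyżak (2005). They obtain (7) for Lipschitz continuous $m$ and for kernels $K(u)=\tilde K(\|u\|^2)$ satisfying (3) with $\tilde K$ decreasing and left-continuous, provided that

$$\beta_n\to\infty,\qquad h_n\beta_n^5e^{c\beta_n}\to0\ \text{ for all }c>0,\qquad\frac{nh_n^{2d}}{(\log n)^6}\to\infty.$$

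The first two conditions imply (4), and in particular $h_n\to0$. The third then implies (5). Our conditions are strictly weaker. For instance, they admit the bandwidth $h_n=n^{-1/(d+2)}$, which the third condition excludes when $d\ge2$.

**Remark 2.** Like the original proof, ours uses the bound on the coefficients that is built into the estimate. We make no claim about maximization over all polynomials of a given degree.

## 4 Outline of the proof of Theorem 1

We compare $m_n$ with the Nadaraya-Watson estimate

$$\bar m_n(x)=\frac{\sum_{i=1}^nK_iY_i}{\sum_{i=1}^nK_i}\qquad(0/0:=0).$$

On the kernel window, $\log\hat g_x$ differs from $\log m_n(x)$ by at most a constant times $h_n\log\beta_n$. Inserting this in the inequality between the likelihoods of $\hat g_x$ and of the constant $\bar m_n(x)$ shows that $m_n(x)\to m(x)$ whenever $\bar m_n(x)\to m(x)$.

Whether $\bar m_n(x)$ lies above or below a level $a$ is decided by the sign of $\sum_iK_i(Y_i-a)$. This is a sum of independent, identically distributed terms, so Chernoff's bound applies. Dominated convergence then turns pointwise convergence into (7).

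## 5 Proofs

**Proof of Theorem 1.** Dividing $K$ by $B$ changes neither $m_n$ nor $\bar m_n$, so we may assume $B=1$. By (4), $h_n\to0$. Write $S_{x,\rho}$ for the closed ball with center $x$ and radius $\rho$, and put

$$\psi(s)=s-1-\log s\qquad(s>0).$$

This function vanishes at $1$, decreases strictly on $(0,1]$ and increases strictly on $[1,\infty)$.

*First step: reduction to the Nadaraya-Watson estimate.* Fix $x\in[0,1]^d$ and a realization of the data with all $X_i\in[0,1]^d$. We claim that

$$\bar m_n(x)\to m(x)\quad\text{implies}\quad m_n(x)\to m(x).\tag{8}$$

In this step we drop the argument $x$ from $m_n$ and $\bar m_n$. On $[0,1]^d$, each first partial derivative of a polynomial in $\mathcal{F}_{M,\beta_n}$ is at most $M\log\beta_n$ in absolute value. Since $K_i>0$ implies $\|X_i-x\|\le Rh_n$, we get

$$|\log\hat g_x(X_i)-\log m_n|\le\delta_n:=\sqrt d\,MRh_n\log\beta_n\qquad\text{whenever }K_i>0,\tag{9}$$

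and $\delta_n\to0$ by (4).

Suppose that $\bar m_n\to m(x)$. Since $m(x)>0$ and $\beta_n\to\infty$, for large $n$ we have $\sum_iK_i>0$ and the constant function $\bar m_n$ belongs to $\mathcal{G}_{M,\beta_n}$. The maximality of $\hat g_x$, followed by (9), gives

$$\bar m_n\log\bar m_n-\bar m_n\;\le\;\frac{L(\hat g_x|x)}{\sum_iK_i}\;\le\;\bar m_n(\log m_n+\delta_n)-e^{-\delta_n}m_n.$$

After division by $\bar m_n$, this reads

$$\psi\left(e^{-\delta_n}\frac{m_n}{\bar m_n}\right)\le2\delta_n.\tag{10}$$

Hence $e^{-\delta_n}m_n/\bar m_n\to1$, which proves (8).

*Second step: convergence at a fixed point.* By Lemma 1 below, for $\mathbf{P}_X$-almost every $x$ there is $\kappa>0$ such that

$$\mathbf{P}_X(S_{x,\rho})\ge\kappa\rho^d\qquad(0<\rho\le1).\tag{11}$$

Fix such an $x$. We claim that

$$\bar m_n(x)\to m(x)\quad a.s.\tag{12}$$

Take $a>0$ with $a\ne m(x)$ and put $t=\log(a/m(x))$. Then

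$$m(x)(e^t-1)-ta=-a\,\psi\bigl(m(x)/a\bigr)<0.$$

By continuity of $m$ there is $c>0$ such that, for all large $n$,

$$m(z)(e^t-1)-ta\le-c\qquad(z\in S_{x,Rh_n}).$$

Since $0\le K_i\le1$, convexity gives $e^{tK_i}-1\le K_i(e^t-1)$. The Poisson moment generating function and (3) therefore yield

$$\begin{aligned}\mathbf{E}\left\{e^{tK_i(Y_i-a)}\,\middle|\,X_i\right\}&=\exp\left(m(X_i)(e^{tK_i}-1)-taK_i\right)\\&\le e^{-cK_i}\le1-c'\cdot1_{\{X_i\in S_{x,rh_n}\}},\end{aligned}$$

where $c'=1-e^{-cb}>0$. By Markov's inequality, independence, (11) and (5), for all large $n$,

$$\mathbf{P}\left\{t\sum_{i=1}^nK_i(Y_i-a)\ge0\right\}\le\bigl(1-c'\,\mathbf{P}_X(S_{x,rh_n})\bigr)^n\le e^{-c'\kappa r^dnh_n^d}\le n^{-2}.$$

By the Borel-Cantelli lemma, almost surely $t\sum_iK_i(Y_i-a)<0$ for all large $n$. This strict inequality forces $\sum_iK_i>0$. It says that $\bar m_n(x)<a$ if $a>m(x)$, and that $\bar m_n(x)>a$ if $a<m(x)$. Letting $a$ run through the positive rationals other than $m(x)$ proves (12).

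*Third step: integration.* The estimate $\bar m_n(x)$ is jointly measurable in $x$ and the data. So (12) and Fubini's theorem show that, with probability one, $\bar m_n(x)\to m(x)$ for $\mathbf{P}_X$-almost all $x$. Together with (8), this proves (6).

Fix a realization for which (6) holds. Both (1) and (2) sum to one over $y$, so the integral in (7) equals

$$2\int\sum_{y=0}^\infty\left(\mathbf{P}\{Y=y|X=x\}-\hat{\mathbf{P}}_n\{Y=y|X=x\}\right)^+\mathbf{P}_X(dx).$$

By (6), the summand tends to zero for every $y$ and $\mathbf{P}_X$-almost every $x$. It is bounded by $\mathbf{P}\{Y=y|X=x\}$, which sums and integrates to one. Dominated convergence gives (7). □

It remains to justify (11), which we do by the standard argument with maximal dyadic cubes.

**Lemma 1** *Let $\mu$ be a Borel probability measure on $[0,1]^d$. For $\mu$-almost every $x$ there is $\kappa=\kappa(x)>0$ such that $\mu(S_{x,\rho})\ge\kappa\rho^d$ for all $0<\rho\le1$.*

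**Proof.** Call a half-open cube dyadic if it arises from $[0,2)^d$ by halving all sides zero or more times. Any two dyadic cubes are nested or disjoint. For $k\in\mathbb{N}$, let $U_k$ be the union of the dyadic cubes $Q$ with $\mu(Q)<\operatorname{vol}(Q)/k$. The maximal cubes with this property are disjoint and cover $U_k$, so $\mu(U_k)\le2^d/k$. Hence $\mu$-almost every $x\in[0,1]^d$ lies outside some $U_k$.

For such $x$ and $k$, and for $0<\rho\le1$, take the dyadic cube $Q\ni x$ whose side length lies in $(\rho/(2\sqrt d),\rho/\sqrt d\,]$. Then $Q\subseteq S_{x,\rho}$, and

$$\mu(S_{x,\rho})\ge\mu(Q)\ge\frac{\operatorname{vol}(Q)}{k}\ge\frac{\rho^d}{k(2\sqrt d)^d}.\qquad\square$$

**Remark 3.** Kohler and Krzyżak also allow $\hat g_x$ to miss the maximum of $L(\cdot|x)$ by $\epsilon_n$, where $\epsilon_n\to0$. The proof covers this variant. The right-hand side of (10) gains the term $\epsilon_n/(\bar m_n\sum_iK_i)$. For $x$ as in the second step,

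$$\mathbf{P}\Bigl\{\sum_iK_i<b\Bigr\}\le\bigl(1-\mathbf{P}_X(S_{x,rh_n})\bigr)^n,$$

which is summable by (11) and (5). Together with (12), this shows that the extra term tends to zero almost surely. The third step then applies as before.
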